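\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{\bf Dynamic Regret of UCB for Arriving Arms:\\
A Short Proof without Gap Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic bandits in which arms keep arriving and every pull is
compared with the best arm present at that moment. Zheng, Xu and Yang (2026)
proposed the elimination algorithm UCB-AA for this problem. Their main theorem
is an instance-dependent regret bound, together with the rate
$\sqrt{KT\log K}$ for $K$ arms and $T$ expected pulls, under a gap-stability
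assumption and a condition on the jumps of the benchmark. We give a short,
self-contained proof. Its only probabilistic step is one elimination lemma,
obtained from Hoeffding's inequality and a union bound, which treats new and
incumbent arms alike. The proof also lowers the constant in the bound and
shows that gap stability is unnecessary.
\end{abstract}

\section{Introduction}

Many sequential experiments acquire new options while they run: a trial adds a
treatment, or a platform adds a product. A learner must then weigh untested
newcomers against arms that it knows well, while the standard by which it is
judged keeps rising. \citet{ZXY}, henceforth ZXY, model this as the
\textbf{multi-armed bandit problem with arriving arms}. Their algorithm,
\textbf{UCB-AA}, screens each newcomer at increasing precision before letting
it compete fully. Their general regret bound (Theorem~2 there) combines a
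bound on the roundwise regret (Theorem~1 and Corollary~1) with a bound on the
cost of admitting arms late (Proposition~1). We prove all four statements,
under the same numbers and for the same algorithm.

Changing arm sets have been studied in several forms. Sleeping bandits
\citep{KNS} allow arms to come and go. Ballooning bandits \citep{Ghalme} share
the growing arm set and the benchmark used here, and \citet{SF} study late
entry when neglected arms leave. The closest analysis for a fixed arm set is
that of \citet{AO}, whose sampling schedule underlies UCB-AA. It separates
cases according to whether an optimal arm is still active, and then sums over
the round in which that arm is lost and over the arm responsible. With
arrivals, the optimal arm itself changes, and ZXY further sort the inferior
arms into three classes according to when they should be removed.

Our argument needs neither division. Removing an inferior arm requires only
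\emph{some} active arm that is nearly optimal. We find one by placing a token
on the best arm and passing it to the empirical leader whenever its holder is
removed. This kind of reasoning is not new. Letting the best survivor
deteriorate by a summable amount is the idea of median elimination
\citep{EMM}. \citet[Appendix~A.2]{Than} divide such a tolerance equally among
rounds, and \citet{Hu} replace an eliminated comparator by the arm that
eliminated it. Truncating small gaps at a threshold follows \citet{AO}. What
we add is a split of the phases at a midpoint, which gives the error
probability that the theorem of ZXY requires, and an accounting of regret by
blocks of pulls.

This has three consequences. First, a single lemma gives the roundwise bound
for all three classes, with $3K(m_i)$ in place of $4(K(m_i)+5)$. Second, the
same lemma gives the rate without gap stability. Third, the delay bound is a
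pathwise comparison of one round with one block. The arXiv text of ZXY
contains no proofs and refers to supplementary material that we have not seen.
Our comparison is therefore with the structure described in that text and with
the argument of \citet{AO}. We know of no other proof of the theorem.

Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:results} states
the results, and Section~\ref{sec:discussion} discusses them. All proofs are in
the Supplementary Material that follows.

\section{The Bandit Problem with Arriving Arms}\label{sec:problem}

\subsection{Problem Formulation}

Arm $i$ gives i.i.d.\ rewards in $[0,1]$ with mean $r_i$, independently of the
other arms. Play is divided into rounds $m=0,\dots,M$. The initial arms form
$A_0\ne\varnothing$, and those arriving during round $m-1$ form the batch
$A_m$. Write $t_i=m$ for $i\in A_m$, and $A(m)=A_0\cup\dots\cup A_m$. We have
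$|A(m)|\le K(m)$ for a nondecreasing function $K(\cdot)$, and we put $K=K(M)$.
Let $*(m)$ be a best arm of $A(m)$. The gap
\[
\Delta_i(m)=r_{*(m)}-r_i,\qquad m\ge t_i,
\]
is nondecreasing in $m$.

Let $I_t$ be the arm pulled at time $t$, and $r^*(t)$ the largest mean among
the arms that have arrived by then. Let $T_0$ be the total number of pulls and
$T=\E T_0$. The dynamic regret is
\[
R_{T_0}=\sum_{t=1}^{T_0}\bigl(r^*(t)-r_{I_t}\bigr).
\]

\begin{remark}[Conventions]
The bounds of ZXY treat $t_i$ and $\Delta_i(m)$ as nonrandom, so we take the
batches to be fixed. Section~\ref{sec:calendar} shows that the rate also holds
when calendar arrival times are fixed instead. For the same reason we define
$*(m)$ over $A(m)$, whereas ZXY write the maximum over the active arms. The
two agree unless a best arm has been removed, and our choice can only increase
the roundwise regret. As in their Remark~2, no arrival is left unadmitted at
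the end, so $r^*(t)=r_{*(M)}$ throughout round $M$.
\end{remark}

\subsection{Main Statistical Challenge}

Suppose that an arm with gap about $2^{-s}$ arrives in a round $m$ much larger
than $s$. The theorem requires it to be screened out with an error probability
of the order used at precision $2^{-s}$. By then, however, the best arm may
have faced tests at precision about $2^{-m}$, whose nominal error
probabilities are about $4^{m-s}$ times larger. We therefore cannot simply
discard the event that the best arm has been lost. We show instead that an arm
lost at fine precision leaves a successor that is almost as good.

\section{Analysis of the UCB-AA Algorithm}\label{sec:results}

\subsection{Algorithm Description}

The algorithm has a parameter $N$. For $0\le p\le M$, put $d_p=2^{-p}$
(denoted $\tilde\Delta_p$ by ZXY) and
\[
q_p=\frac1{Nd_p^2},\qquad
\ell_p=\log\frac1{q_p},\qquad
n_p=\bigl\lceil 2\cdot4^p\ell_p\bigr\rceil,\qquad
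b_p=\sqrt{\frac{\ell_p}{2n_p}} .
\]
Let $\hat r_j(n)$ be the mean of the first $n$ rewards of arm $j$. An arm is
\emph{active} from its admission until its removal. Round $m$ admits $A_m$ and
then runs the \emph{tests} $(m,p)$ for the \emph{phases} $p=0,\dots,m$ in turn.
Test $(m,p)$ is as follows.
\begin{enumerate}
\item If $p\le m-2$, the \emph{candidates} are the active arms of $A_m$
(pre-elimination). Otherwise all active arms are candidates (formal
elimination).
\item Every candidate is pulled until it has $n_p$ pulls in total.
\item A \emph{leader} is an active arm $j$ maximizing $\hat r_j(n_p)$. Every
candidate $i$ with $\hat r_j(n_p)-\hat r_i(n_p)\ge2b_p$ is removed. The other
candidates \emph{pass} the test.
\end{enumerate}
This is Algorithm~1 of ZXY. Throughout, the pull targets are positive and
nondecreasing:
\begin{equation}\label{eq:standing}
N>4^M,\qquad n_0\le n_1\le\dots\le n_M .
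\end{equation}
This holds for every $N\ge e4^M$, the lowest calibration that ZXY propose, and
Remark~\ref{rem:needed} shows that it cannot be dropped. Since $b_p>0$, a
leader is never removed in its test.

\subsection{Regret Decomposition}

Let round $k$ consist of $L_k$ pulls, so that $L_k\le K(k)n_k$. For $k<M$, put
$\delta_k=r_{*(k+1)}-r_{*(k)}$. The exposure factor $\rho_k\in[0,1]$ is defined
so that $\rho_k\delta_k$ is the average of $r^*(t)-r_{*(k)}$ over round $k$,
with $\rho_k=0$ if $\delta_k=0$. Then $R_{T_0}=R_M+D_M$, where
\[
R_M=\sum_{k=0}^M\ \sum_{t\text{ in round }k}\Delta_{I_t}(k),
\qquad
D_M=\sum_{k=0}^{M-1}L_k\rho_k\delta_k
\]
are the \emph{roundwise regret} and the \emph{delay regret}.

We split $R_M$ further. Until it is removed, arm $i$ is a candidate according
to a fixed \emph{schedule}: phases $0,\dots,t_i$ in round $t_i$, then phases
$m-1$ and $m$ in each later round $m$. Call its pulls numbered
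$n_{p-1}+1,\dots,n_p$ the \emph{block} $(i,p)$, where $n_{-1}=0$. This block
can be drawn only in round $p\vee t_i=\max(p,t_i)$. Its length and its
\emph{price} per pull are therefore the nonrandom numbers
\[
\nu_p=n_p-n_{p-1},\qquad c_{i,p}=\Delta_i(p\vee t_i),
\]
and
\begin{equation}\label{eq:blocks}
R_M=\sum_{i\in A(M)}\sum_{p=0}^M
\nu_pc_{i,p}\,\mathbf 1\{\text{block }(i,p)\text{ is drawn}\}.
\end{equation}
For $p\ge1$, block $(i,p)$ is drawn only if $i$ passes test $(p\vee t_i,p-1)$.

\subsection{Upper Bound for the Roundwise Regret}

\begin{lemma}[Elimination]\label{lem:elim}
Let $0\le s\le p\le m\le M$, and let $i\in A(m)$ have $\Delta_i(m)>2d_s$. Then
\[
\PP\bigl(i\text{ passes test }(m,p)\bigr)\le3K(m)\,q_s .
\]
\end{lemma}

The bound involves $q_s$ however late the test takes place, and it does not
assume that a best arm is still active.

Fix $\lambda\ge2^{-M+1}$ and let
$A'(\lambda)=\{i\in A(M):\Delta_i(M)>\lambda\}$. For $i\in A'(\lambda)$, define
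\[
m_i=\min\{m\ge t_i:\Delta_i(m)>2d_m\},\qquad
\tilde m_i=\min\{s\ge0:\Delta_i(m_i)>2d_s\},
\]
so that $\tilde m_i\le m_i\le M$. Let $\bar m_i$ be the first phase
$p\ge\tilde m_i$ for which test $(m_i,p)$ is on the schedule of $i$, and put
\[
\tilde S_i=\sum_{p=0}^{\bar m_i}\nu_pc_{i,p},\qquad
R_i=\sum_{p=0}^{M}\nu_pc_{i,p}.
\]
These are exactly the quantities of ZXY. If $m_i=t_i$ (their class $G_1$),
then $\bar m_i=\tilde m_i$ and $\tilde S_i=n_{\tilde m_i}\Delta_i(t_i)$.
Otherwise $\bar m_i$ equals $m_i$ when $\tilde m_i=m_i$ (class $G_2$) and
$m_i-1$ when $\tilde m_i<m_i$ (class $G_3$). The terms $p=0,\dots,t_i$ add up
to their first summand $n_{t_i}\Delta_i(t_i)$.

\begin{theorem}[Roundwise regret]\label{thm:round}
For every $\lambda\ge2^{-M+1}$,
\[
\E R_M\le\sum_{i\in A'(\lambda)}
\left(\tilde S_i+\frac{3K(m_i)R_i}{Nd_{\tilde m_i}^2}\right)
+T\max_{i:\Delta_i(M)\le\lambda}\Delta_i(M).
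\]
\end{theorem}

To obtain a rate, ZXY assume gap stability, namely
$\Delta_i(M)\le\tilde C\Delta_i(m_i)$ on $A'(\lambda)$. This links the late
gaps in $R_i$ to the error probability of the single test $(m_i,\bar m_i)$.
But an arm whose gap has grown is tested again before it is pulled again.
Applying Lemma~\ref{lem:elim} to each block therefore removes the assumption.

\begin{corollary}\label{cor:rate}
If $K\ge2$ and $N=10Kn_M$, then $\E R_M\lesssim\sqrt{KT\log K}$, with an
absolute constant.
\end{corollary}

\begin{remark}\label{rem:needed}
Condition~\eqref{eq:standing} is implicit in Theorem~1 of ZXY. If $N\le4^M$,
then $n_M\le0$. If $N>4^M$, monotonicity can fail only through $n_M<n_{M-1}$.
In that case, for $M\ge3$ and $\lambda=1/2$, take one arm $i\in A_0$ of mean
$0$ and one arm of mean $1$ in $A_M$. Then $\tilde S_i=0$ and $R_i<0$, so the
asserted upper bound would be negative.
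\end{remark}

\subsection{Control of the Delay Regret}

Call a round $k<M$ \emph{heavy} if $\rho_k\delta_k>\lambda$. Its best arm
$i=*(k)$ then lies in $A'(\lambda)$, because $\Delta_i(M)\ge\delta_k>\lambda$.
The following is Assumption~2 of ZXY. As $\rho_k$ may be random, it is
understood to hold almost surely.

\begin{assumption}[Cumulative jump control]\label{ass:jump}
For every heavy round $k$, the arm $i=*(k)$ satisfies $m_i>k+1$ and at least
one of
\begin{align}
\Delta_i(m_i)&\le d_k\sqrt{\frac{M-m_i+1}{3\rho_kK(k)(M-k+1)}},\label{eq:j1}\\
\frac{\delta_k}{\Delta_i(m_i-1)}&\le\frac{2^{m_i-k-2}}{\rho_kK(k)}.\label{eq:j2}
\end{align}
\end{assumption}

Define
\[
H(\lambda)=\sum_{0\le p\le M:\ 4d_p>\lambda}4d_pn_p .
\]

\begin{proposition}[Delay regret]\label{prop:delay}
Let $\lambda\ge2^{-M+1}$. Under Assumption~\ref{ass:jump}, almost surely
\[
D_M\le\lambda T_0+\min\Bigl\{\sum_{i\in A'(\lambda)}\tilde S_i,\ KH(\lambda)\Bigr\}.
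\]
\end{proposition}

The two alternatives in the assumption serve the same purpose. Each ensures
that the delay in a heavy round costs no more than the single block
$(i,m_i-1)$.

\subsection{General Regret Bound}

\begin{theorem}[General regret bound]\label{thm:main}
Let $\lambda\ge2^{-M+1}$ and let Assumption~\ref{ass:jump} hold. Then
\[
\E R_{T_0}\le\sum_{i\in A'(\lambda)}
\left(2\tilde S_i+\frac{3K(m_i)R_i}{Nd_{\tilde m_i}^2}\right)+2\lambda T .
\]
If moreover $K\ge2$, $N=10Kn_M$ and $\lambda\asymp\sqrt{(K\log K+K)/T}$, then
\[
\E R_{T_0}\lesssim\sqrt{KT\log K}.
\]
\end{theorem}

The choices of $N$ and $\lambda$ are those of Corollary~1 of ZXY. Since
$3K(m_i)<4(K(m_i)+5)$ and gap stability is not assumed,
Theorem~\ref{thm:main} contains their Theorem~2.

\section{Discussion}\label{sec:discussion}

The guarantee for UCB-AA rests on two features of the algorithm. An arm is
removed only in favor of an empirically better one, at a precision that never
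becomes coarser along a chain of such replacements. Hence a good comparator
remains even when the best arm is lost. In addition, each round repeats the
last phase of the previous round before it samples the incumbents again. Hence
a jump in the benchmark is tested before the incumbents pay for it, and gap
stability is not needed.

Jump control enters only through the delay term, which arises because arrivals
wait for the next round. A natural next question is whether admitting arms
within a round can remove this condition while keeping the active set small.
We have not treated the lower bounds or the unknown-horizon variant of ZXY.

\section*{Supplementary Material: Proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

Generate the reward sequence of every arm in advance. The error
$\xi_j(p)=\hat r_j(n_p)-r_j$ is then defined whether or not arm $j$ receives
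$n_p$ pulls. The only external result we use is the inequality of
\citet{Hoeffding}: a sum of $k$ independent variables, each confined to an
interval of length one, exceeds its mean by $y>0$ or more with probability at
most $e^{-2y^2/k}$. Taking $k=n_p$ and $k=2n_p$ gives, for $z>0$,
\begin{equation}\label{eq:hoeff}
\PP\bigl(|\xi_j(p)|\ge z\bigr)\le2e^{-2n_pz^2},\qquad
\PP\bigl(\xi_j(p)-\xi_{j'}(p)\ge z\bigr)\le e^{-n_pz^2}.
\end{equation}
The definitions and $N>4^M$ give
\begin{equation}\label{eq:basic}
2b_p\le d_p,\qquad n_pb_p\ge2^p\ell_p,\qquad q_p\le4^{p-M},\qquad
\ell_p=\ell_M+(M-p)\log4,
\end{equation}
with $\ell_M>0$. In particular,
\begin{equation}\label{eq:linear}
2\ell_p-\ell_{p-1}=\ell_{p+1}>0\qquad(1\le p<M).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:elim}}

Let $a=*(m)$ and $u=\lfloor(M+s)/2\rfloor+1$. Call a phase $v$ \emph{coarse}
if $v<u$ and \emph{fine} if $u\le v<M$. Let $g$ be the number of fine phases,
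and put $\varepsilon=d_s/(8g)$ if $g\ge1$. For each $j\in A(m)$, consider three
events:
\begin{enumerate}
\item[(a)] $\xi_j(v)-\xi_a(v)\ge2b_v$ for some coarse $v$;
\item[(b)] $|\xi_j(v)|\ge b_v+\varepsilon$ for some fine $v$;
\item[(c)] $\xi_i(p)-\xi_j(p)\ge\frac34d_s$.
\end{enumerate}

\emph{If none of these events occurs, then $i$ does not pass.}
Put a token on $a$ when it is admitted. Whenever the holder is removed, move
the token to a leader of that test. Stop just before test $(m,p)$. The holder
is always active, and every move has phase at most $m-1<M$.

The phases of successive moves are nondecreasing. Indeed, an arm that is
active in test $(k,v)$ is afterwards a candidate only in higher phases of
round $k$, or in phases at least $k\ge v$ of later rounds. The first move is
not coarse, since a leader $j$ removing $a$ in a coarse phase has $r_j\le r_a$
and would produce (a). So all moves are fine.

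The moves in a given phase $v$ are consecutive, and they all compare the same
statistics $\hat r_j(n_v)$. Together they take the token from some $w$ to some
$w'$ with $\hat r_{w'}(n_v)\ge\hat r_w(n_v)+2b_v$. As (b) fails,
$r_{w'}\ge r_w-2\varepsilon$. Summing over the $g$ fine phases, the final
holder $w$ has $r_w\ge r_a-\frac14d_s$. As (c) fails,
\[
\hat r_w(n_p)-\hat r_i(n_p)>2d_s-\tfrac14d_s-\tfrac34d_s=d_s\ge2b_p .
\]
Thus $i$ is removed if it is a candidate in test $(m,p)$.

\emph{The events are unlikely.}
Fix $j$ and use \eqref{eq:hoeff} and \eqref{eq:basic}. Event (a) has
probability at most
\[
\sum_{v<u}q_v^2\le q_s\sum_{2v\le M+s}4^{v-s}\,4^{v-M}\le\tfrac{16}{15}q_s .
\]
Since $n_p\ge n_s\ge2\ell_s/d_s^2$, event (c) has probability at most
$q_s^{9/8}\le q_s$.

Event (b) is empty unless $g\ge1$. In that case $g=M-u$, and $h=u-s$ satisfies
$h\ge g+1$, so $2^h\ge3h-2\ge h+2g$. By \eqref{eq:linear}, $2^v\ell_v$
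increases over the fine phases. Hence, for fine $v$,
\[
2n_v(b_v+\varepsilon)^2\ge8\varepsilon n_vb_v\ge8\varepsilon\,2^u\ell_u
=\frac{2^h}{g}\,\ell_u\ge\Bigl(2+\frac hg\Bigr)\ell_u .
\]
Since $q_u=4^hq_s$ and $q_u\le4^{-g}$, event (b) has probability at most
\[
2g\,q_u\cdot q_u^{1+h/g}\le2g\,4^hq_s\cdot4^{-g-h}=2g\,4^{-g}q_s\le\tfrac12q_s .
\]
Finally, $\frac{16}{15}+1+\frac12<3$, and there are at most $K(m)$ choices of
$j$. \qed

\subsection{Proof of Theorem~\ref{thm:round}}

Let $i\in A'(\lambda)$. If $i$ does not pass its scheduled test
$(m_i,\bar m_i)$, it draws no block beyond $\bar m_i$ and contributes at most
$\tilde S_i$ to \eqref{eq:blocks}. Otherwise it contributes at most $R_i$. By
Lemma~\ref{lem:elim} with $s=\tilde m_i$, the latter case has probability at
most $3K(m_i)q_{\tilde m_i}$. The remaining arms receive at most $T_0$ pulls in
all, each costing at most $\max_{i:\Delta_i(M)\le\lambda}\Delta_i(M)$. \qed

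\subsection{Proof of Corollary~\ref{cor:rate}}\label{sec:rateproof}

Take any $\lambda\asymp\sqrt{K\log K/T}$ and sort the blocks in
\eqref{eq:blocks} by their price $c=c_{i,p}$. Those with $c\le\lambda$ cost at
most $\lambda T_0$ in total. Those with $\lambda<c\le4d_p$ cost at most
$H(\lambda)$ per arm.

If $c>\max(\lambda,4d_p)$, choose $s$ with $2d_s<c\le4d_s$. Then
$0\le s\le p-1$. By Lemma~\ref{lem:elim} for test $(p\vee t_i,p-1)$, the block
is drawn with probability at most $3Kq_s\le48K/(Nc^2)$. Its expected cost is
thus at most $48K\nu_p/(N\lambda)$. Since $\sum_p\nu_p=n_M=N/(10K)$,
\begin{equation}\label{eq:three}
\E R_M\le\lambda T+KH(\lambda)+5K/\lambda .
\end{equation}

The sum $H(\lambda)$ runs over the phases with $z_p=2^p\lambda/4<1$. For these,
\[
4d_pn_p\le8\cdot2^p(\ell_p+1)
\le\frac{32z_p}{\lambda}\log\frac{N\lambda^2}{z_p^2}
\le\frac{32}{\lambda}\Bigl(z_p\log_+(N\lambda^2)+2\sqrt{z_p}\Bigr),
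\]
where $\log_+=\max(\log,0)$. The geometric sums of $z_p$ and $\sqrt{z_p}$ are
below $2$ and $4$, so $H(\lambda)\le64(\log_+(N\lambda^2)+4)/\lambda$. Some arm
is a candidate in test $(M,M)$, so $T\ge n_M$ and
$N\lambda^2\le10KT\lambda^2\lesssim K^2\log K$. Consequently
\begin{equation}\label{eq:H}
KH(\lambda)\lesssim\frac{K\log K}{\lambda}\asymp\sqrt{KT\log K},
\end{equation}
and \eqref{eq:three} gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:delay}}

We first check that the targets at least double:
\begin{equation}\label{eq:double}
n_p\ge2n_{p-1}\qquad(1\le p<M).
\end{equation}
Write $x_p=2\cdot4^p\ell_p$, so that $n_p=\lceil x_p\rceil$. By
\eqref{eq:standing}, $x_{p+1}>x_p-1\ge8\log4-1>8$. By \eqref{eq:linear},
$x_p-2x_{p-1}=x_{p+1}/8>1$. Hence $n_p>2x_{p-1}+1>2n_{p-1}-1$, which gives
\eqref{eq:double}.

Rounds that are not heavy contribute at most $\lambda T_0$ to $D_M$. Let $k$ be
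heavy, and put $i=*(k)$ and $p=m_i-1$. Then $t_i\le k<p<M$ and
\begin{equation}\label{eq:price}
\lambda<\delta_k\le\Delta_i(p)=c_{i,p}\le2d_p .
\end{equation}
If \eqref{eq:j1} holds, then $\Delta_i(m_i)>d_p$ gives
\[
\rho_kK(k)\le\frac{4^{p-k}}3\cdot\frac{M-p}{M-k}
\le\frac{4^{p-k}\ell_p}{3\ell_k}=\frac{x_p}{3x_k}\le\frac{n_p}{2n_k}.
\]
Here we used \eqref{eq:basic}, and $n_k\le\frac32x_k$ because $x_k>2$. If
\eqref{eq:j2} holds, then $\rho_kK(k)\delta_k\le2^{p-k-1}c_{i,p}$, and
$2^{p-k-1}\le n_p/(2n_k)$ by \eqref{eq:double}. In either case,
\[
L_k\rho_k\delta_k\le n_k\,\rho_kK(k)\delta_k\le\tfrac12n_pc_{i,p}\le\nu_pc_{i,p},
\]
where the last step is \eqref{eq:double} again. The right side is a term of
$\tilde S_i$, since $\bar m_i\ge m_i-1$. It is also at most $H(\lambda)$, by
\eqref{eq:price}. Distinct heavy rounds have distinct best arms, because the
benchmark rises strictly after each of them. Summing over the heavy rounds
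completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take expectations in $R_{T_0}=R_M+D_M$. Theorem~\ref{thm:round} and the first
bound in Proposition~\ref{prop:delay} give the instance-dependent inequality.
Corollary~\ref{cor:rate}, the second bound in Proposition~\ref{prop:delay} and
\eqref{eq:H} give the rate. \qed

\subsection{A Complement: Arrivals at Fixed Calendar Times}\label{sec:calendar}

This subsection is not needed for the results above. Suppose that arms arrive
at fixed calendar times, with $|A(m)|\le K(m)$ almost surely. The batches now
depend on the rewards through the lengths of the rounds, so $\tilde S_i$ and
$R_i$ are random. The rates in Corollary~\ref{cor:rate} and
Theorem~\ref{thm:main} still hold. The only step in their proofs that is not
pathwise concerns blocks of price above $\max(\lambda,4d_p)$, which exist only
if $M\ge3$.

Let $F(i,s,p)$ be the union of the events (a)--(c), with both $a$ and $j$
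ranging over the first $K$ arms to arrive. Since $N\ge10Kn_{M-1}\ge K4^M$, we
have $Kq_v\le4^{v-M}$. This absorbs the extra union over $a$ in (a), so
$\PP(F(i,s,p))\le3Kq_s$. Outside this event, the token argument shows that $i$
passes no test $(m,p)$ with $\Delta_i(m)>2d_s$. A block $(i,p)$ of price above
$\max(\lambda,4d_p)$ therefore contributes at most
\[
\nu_p\sum_{s<p:\ 4d_s>\lambda}4d_s\,\mathbf 1_{F(i,s,p-1)},
\]
whose expectation is at most $96K\nu_p/(N\lambda)$. Thus \eqref{eq:three}
holds with $10K/\lambda$ in place of $5K/\lambda$, and the rest is unchanged.

\end{document}
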